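\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{Asymmetric Leaky Private Information Retrieval with Colluding Databases: A Threshold for User Privacy Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric leaky private information retrieval (AL-PIR), a user retrieves one of $K$ messages from $N$ replicated databases. The likelihood ratios of the queries under different requests are at most $e^{\epsilon}$, and the user learns at most $\delta$ bits about the other messages per desired bit. With non-colluding databases and $\delta>0$, every $\epsilon>0$ is known to lower the download cost. We show that this tradeoff disappears for small $\epsilon$ as soon as any two databases may collude.

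Suppose that any $T$ databases may collude, where $2\le T<N$. For all such $N,T$, all $K\ge2$, all $\delta\ge0$ and all $\epsilon\le\frac12\ln\frac65$, we determine the optimal download cost and common randomness exactly. Both equal their values under perfect user privacy. We then study, without a database privacy constraint, the threshold $\epsilon^*$ beyond which leakage helps. It is bounded independently of $K$, and it is at most $\frac12\ln(1+e)$ when $K=2$. For $K=T=2$ we find it exactly for every $N\geq3$; for even $N$ it is $\frac12\ln(2-\frac1N)$. Finally, again without database privacy, we show that the optimal download cost is $1+(1+o(1))\frac{(K-1)(N-1)}{N-T}e^{-\epsilon}$ as $\epsilon\to\infty$.
\end{abstract}

\section{Introduction}

The records that a person looks up can be as sensitive as the records that a person owns. Private information retrieval (PIR) \cite{chor} lets a user fetch one of $K$ messages from $N$ replicated databases (DBs) while hiding which message is wanted. For long messages, efficiency is measured by the download cost, which is the number of bits downloaded per desired bit. Its optimal value is the reciprocal of the PIR capacity. A natural question is how much of this cost can be saved by giving up a little privacy.

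\textbf{Review of Progress on Perfectly Private Retrieval}:
Sun and Jafar found the optimal download cost for non-colluding DBs \cite{sj}, and then for the case in which any $T$ DBs may pool their queries \cite{sjT}. With $r=T/N$, it is
\begin{equation}\label{eq:D0}
D_0=1+r+\dots+r^{K-1}.
\end{equation}
In symmetric PIR (SPIR), the user must also learn nothing about the other messages. This can be done at cost $\frac{1}{1-r}$ if the DBs share $\frac{r}{1-r}$ random bits per desired bit \cite{spir,ws}. For $T=1$, Tian {\em et al.} \cite{tsc} gave a capacity-achieving scheme whose download varies with the user's random choices.

\textbf{Relaxed Privacy Metrics}:
Toledo {\em et al.} \cite{toledo} proposed bounding the likelihood ratios of the queries by $e^\epsilon$, as in differential privacy, and gave such schemes for colluding DBs. Patel {\em et al.} \cite{patel} proved lower bounds of order $Ke^{-\epsilon}$ in a model of access to uncoded blocks. Guo {\em et al.} \cite{guo} kept user privacy perfect and determined, for $T=1$, the benefit of leaking information about the undesired messages.

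Samy, Attia, Tandon and Lazos \cite{alpir}, building on \cite{lpir}, combined both relaxations in the AL-PIR model for $T=1$. Their scheme views each tuple of queries as a {\em path} and favors the cheap paths. Whenever the DB leakage budget $\delta$ is positive, this lowers the cost for every $\epsilon>0$. Zhao {\em et al.} \cite{zhao} optimized the path probabilities. The same user privacy metric has been studied with side information \cite{hb} and with graph-based storage \cite{sk}. Other works measure leakage by mutual information or maximal leakage \cite{lin}. Under those two metrics, Anand {\em et al.} \cite{anand1,anand2} showed that every positive budget lowers the cost for colluding DBs as well.

These results suggest that privacy can always be traded for download. We show that this is false under the likelihood ratio metric when DBs collude. To our knowledge, the capacity for fully replicated DBs with $2\le T<N$ was not previously known for any $0<\epsilon<\infty$.

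{\bf Summary of contributions--} We study AL-PIR with $2\le T<N$ and $K\ge2$. The converses apply to all one-round schemes, linear or not.
\begin{itemize}
\item We determine the optimal download cost and common randomness for every $\delta$ and every $\epsilon\le\frac12\ln\frac65$. Neither depends on $\epsilon$ in this range, and the range does not depend on $N$, $T$, $K$ or $\delta$. The proof uses a strengthening of Han's inequality that survives a bounded change of measure.
\item Without DB privacy, we construct schemes that beat $D_0$. They show that the threshold $\epsilon^*$ at which leakage starts to help is bounded independently of $K$, and by an absolute constant when $K=2$.
\item For $K=T=2$ and every $N\ge3$, we find this threshold exactly.
\item Without DB privacy, we give bounds on the download cost whose excess over $1$ agrees to first order as $\epsilon\to\infty$.
\end{itemize}

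\section{System Model: AL-PIR with Colluding Databases}

We use the model of \cite{alpir}, with single DBs replaced by coalitions. Throughout, $K\ge2$, $2\le T<N$ and $r=T/N$. We write $[1:X]=\{1,\dots,X\}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The symbol $\cT$ always denotes a subset of $[1:N]$ of size $T$.

Every DB stores the independent uniform messages $W_1,\dots,W_K$, of $L$ bits each. The DBs also share a random variable $S$, which is independent of the messages and unknown to the user. To retrieve $W_k$, the user draws queries $Q^{(k)}=(Q_1^{(k)},\dots,Q_N^{(k)})$ from a finite set, independently of the messages and $S$. A realization $q=(q_1,\dots,q_N)$ is called a {\em path}. On receiving $q_n$, DB$_n$ returns $A_n(q_n)$, a function of $q_n$, the messages and $S$. We write $A^{(k)}$ for the answers to $Q^{(k)}$.

{\bf Correctness:} For every $k$, $H(W_k|Q^{(k)},A^{(k)})/L\to0$ as $L\to\infty$.

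{\bf $\delta-$DB privacy:} For every $k$,
\begin{equation}\label{eq:db}
I\big(W_{[1:K]\setminus k};Q^{(k)},A^{(k)}\big)\le\delta L .
\end{equation}

{\bf $\epsilon-$user privacy:} For all $j,k$, all $\cT$ and all $q_\cT$,
\begin{equation}\label{eq:dp}
\Pr\{Q^{(j)}_\cT=q_\cT\}\le e^\epsilon\,\Pr\{Q^{(k)}_\cT=q_\cT\}.
\end{equation}
Including the answers and conditioning on messages, as in \cite{alpir}, gives an equivalent condition. This is because the law of the messages and answers, given the queries, does not depend on the request.

{\bf Communication cost and common randomness:} The download cost of a scheme is
\[
D=\max_k\frac1L\sum_{n=1}^N H\big(A_n^{(k)}\,\big|\,Q_n^{(k)}\big).
\]
Let $D^*(\epsilon,\delta)$ and $\alpha^*(\epsilon,\delta)$ be the infima of the limiting values of $D$ and $H(S)/L$ over sequences of schemes that meet the three constraints. Our constructions have zero error, and we bound their cost by the expected number of downloaded symbols. They extend to longer messages by applying one path to many blocks.

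{\bf Leakage threshold:} For $\delta=K-1$, the constraint \eqref{eq:db} is vacuous. We write $D^*(\epsilon)=D^*(\epsilon,K-1)$. This function is non-increasing, and $D^*(0)=D_0$ by \cite{sjT}. Define
\[
\epsilon^*=\sup\{\epsilon\ge0: D^*(\epsilon)=D_0\}.
\]

\section{Main Results and Discussion}

Our main result characterizes AL-PIR with collusion when the user privacy budget is small.

\begin{theorem}\label{thm:main}
Let $2\le T<N$, $K\ge2$, $\delta\ge0$ and $0\le\epsilon\le\frac12\ln\frac65$. Then
\begin{equation}\label{eq:main}
\alpha^*(\epsilon,\delta)=\frac{(D_0-1-\delta)^+}{1-r^{K-1}},
\qquad
D^*(\epsilon,\delta)=D_0+r^{K-1}\alpha^*(\epsilon,\delta).
\end{equation}
Both values are achieved simultaneously with perfect user privacy. In particular, $\epsilon^*\ge\frac12\ln\frac65>0.09$.
\end{theorem}

The proof is in Section~\ref{sec:main}. It also yields the following corollary, which explains why the path biasing of \cite{alpir} does not carry over to colluding DBs.

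\begin{corollary}\label{cor:rigid}
Let $2\le T<N$ and $K\ge2$. In every zero-error scheme with $\epsilon=0$ and $D=D_0$, each path $q$ of positive probability has the same cost, $\sum_nH(A_n(q_n))=D_0L$.
\end{corollary}

The next two theorems locate the threshold. They are proved in Sections~\ref{sec:upper} and~\ref{sec:exact}.

\begin{theorem}\label{thm:upper}
Let $2\le T<N$.
\begin{enumerate}
\item[(a)] If $K=2$, then $\epsilon^*\le\frac12\ln(1+e)<0.66$.
\item[(b)] For every $K\ge2$, $\ \epsilon^*\le\ln\Big(\frac{2}{1-r}\binom NT^2\Big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $K=T=2$ and $N\ge3$. Then $D^*(\epsilon)=1+\frac2N$ if and only if $e^{2\epsilon}\le\sigma_N$, where
\begin{equation}\label{eq:sigma}
\sigma_N=\begin{cases}
2-\dfrac1N,& N\text{ even},\\[8pt]
2-\dfrac{N-1}{(N+1)(N-2)},& N\text{ odd}.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
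Since $\sigma_3=\frac32$, the constant $\frac65$ in Theorem~\ref{thm:main} cannot be replaced by any number above $\frac32$. The largest budget that is useless for all $N,T,K$ therefore lies between $0.091$ and $0.203$.
\end{remark}

The last theorem treats large budgets. It is proved in Section~\ref{sec:large}.

\begin{theorem}\label{thm:large}
Let $2\le T<N$, $K\ge2$ and $x=\frac{(N-T)e^\epsilon}{(K-1)(N-1)}$. Then
\[
D^*(\epsilon)\ge1+\frac1{x+N}\quad\text{for all }\epsilon\ge0,
\qquad
D^*(\epsilon)\le1+\frac1{x-2}\quad\text{if }x>2 .
\]
\end{theorem}

\begin{remark}[\textbf{Connections to state-of-the-art results}]
At $\epsilon=0$, Theorem~\ref{thm:main} gives the cost of \cite{sjT} for $\delta\ge D_0-1$, and the SPIR cost and randomness of \cite{ws} for $\delta=0$. Between these points, it is the tradeoff of \cite{guo} with $1/N$ replaced by $T/N$. The new content is the converse for $\epsilon>0$. The converse in \cite{alpir} loses a factor $e^\epsilon$ each time it changes the request. Ours makes the same changes with no loss. This is impossible for $T=1$, as the scheme of \cite{alpir} shows.
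\end{remark}

\section{Proof of Theorem \ref{thm:main}: $D^*(\epsilon,\delta)$ and $\alpha^*(\epsilon,\delta)$ for Small $\epsilon$}\label{sec:main}

\subsection{Upper bounds}

We use two known zero-error schemes that are perfectly private against $T$ colluding DBs. The scheme of \cite{sjT} has cost $D_0$ and needs no common randomness. Its normalized DB leakage is at most $D_0-1$, because its answers retain entropy $L$ when the undesired messages are given. The scheme of \cite{ws}, for replicated storage, has cost $\frac1{1-r}$, common randomness $\frac r{1-r}$ and no DB leakage.

We combine them as was done in \cite{guo} for $T=1$. Apply the first to a fraction $\min(1,\frac{\delta}{D_0-1})$ of each message and the second to the rest, with independent queries. Since $D_0-1=\frac{r(1-r^{K-1})}{1-r}$ and $\frac1{1-r}=D_0+r^{K-1}\frac r{1-r}$, this achieves \eqref{eq:main}.

\subsection{Local statistics}

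Fix a path $q$. For $U\subseteq[1:K]$ and $J\subseteq[1:N]$, define
\[
G^U(J)=\frac1L H\big(A_J(q_J)\,\big|\,W_{[1:K]\setminus U}\big),
\qquad
\zeta_j=\frac1LH\big(W_j\,\big|\,A_{[1:N]}(q)\big).
\]
Each $G^U$ is a {\em polymatroid}: it is monotone, submodular, and zero on the empty set. For any polymatroid $G$, put $G_*=G([1:N])$. For $j\notin U$, the difference $L(G_*^{U\cup j}-G_*^U)$ is the mutual information between $W_j$ and the answers, given some other messages. Hence
\begin{equation}\label{eq:step}
1-\zeta_j\le G_*^{U\cup j}-G_*^U\le1 .
\end{equation}

Let $\av{\cdot}$ denote the average over $\cT$. Let $\E_k$ denote the expectation over a path drawn for request $k$ and an independent uniform $\cT$. Correctness says that $\E_j\zeta_j=o(1)$. A function of $(q,\cT)$ is {\em local} if it depends only on $(\cT,q_\cT)$. Any function of the values $G^U(J)$ with $J\subseteq\cT$ is local.

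For $\sigma\ge1$, define
\[
\phi_\sigma(z)=z^+-\sigma z^-=\min(z,\sigma z).
\]
This function is increasing, positively homogeneous and superadditive, and $\phi_\sigma(z)\le z$. It is the function that defines expectiles in statistics \cite{np}.

\begin{lemma}\label{lem:transfer}
If $Z$ is local and $e^{2\epsilon}\le\sigma$, then $\E_kZ\ge e^{-\epsilon}\,\E_j\phi_\sigma(Z)$ for all $j,k$.
\end{lemma}
\begin{proof}
By \eqref{eq:dp}, $\E_kZ^+\ge e^{-\epsilon}\E_jZ^+$ and $\E_kZ^-\le e^\epsilon\E_jZ^-$.
\end{proof}

The converse for perfect privacy rests on the inequalities $rG_*\le\av{G(\cT)}\le G_*$, the first of which is Han's \cite{han}. Lemma~\ref{lem:transfer} calls for versions in which negative deviations carry the larger weight $\sigma$. For $G(\cT)$ itself, Han's inequality has no such version. However, a coalition of two or more DBs can see whether its own answers are uneven or dependent, and $G(\cT)$ can be corrected accordingly. An {\em estimator} is a rule that computes a number $f_G(\cT)$ from the values $G(J)$, $J\subseteq\cT$. The following lemma is proved in Appendix~\ref{app:key}.

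\begin{lemma}\label{lem:key}
Let $2\le T<N$ and $\phi=\phi_{6/5}$. There is an estimator such that every polymatroid $G$ on $[1:N]$ satisfies
\begin{align}
\av{\phi\big(f_G(\cT)-rG_*\big)}&\ge0,\label{eq:low}\\
\av{\phi\big(G_*-f_G(\cT)\big)}&\ge\tfrac7{25}\av{G_*-G(\cT)}.\label{eq:high}
\end{align}
\end{lemma}

\subsection{Lower bounds}

Write $f^U=f_{G^U}(\cT)$, which is local. Define
\[
J_k=\E_kG_*^{[1:K]},\qquad \kappa_k=\E_kG_*^\emptyset,\qquad \xi_k=\E_k\big[G_*^\emptyset-G^\emptyset(\cT)\big].
\]
Then $J_k\le D$ and $0\le\xi_k\le\kappa_k\le H(S)/L$.

For $U\ne\emptyset$ and $j\notin U$, \eqref{eq:step} gives
\[
f^{U\cup j}-rf^U-r\ \ge\ \big(f^{U\cup j}-rG_*^{U\cup j}\big)+r\big(G_*^U-f^U\big)-r\zeta_j .
\]
Apply $\phi$ and take $\E_j$. By superadditivity, \eqref{eq:low} and \eqref{eq:high}, the result is at least $-o(1)$. The left side is local, so Lemma~\ref{lem:transfer} yields, for every $k$,
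\begin{equation}\label{eq:rec}
\E_kf^{U\cup j}\ge r+r\,\E_kf^U-o(1).
\end{equation}
For $U=\emptyset$, we repeat the argument with $G^\emptyset(\cT)$ in place of $f^U$. The middle term is then non-negative, and its mean under request $j$ is $r\xi_j$. Hence
\begin{equation}\label{eq:base}
\E_kf^{\{j\}}\ge r+r(\kappa_k-\xi_k)+e^{-\epsilon}r\,\xi_j-o(1).
\end{equation}

Now let $U=[1:K]\setminus k$. Conditioning reduces entropy, so $G_*^U-G^U(\cT)\ge G_*^\emptyset-G^\emptyset(\cT)$. By \eqref{eq:step}, \eqref{eq:high} and $z\ge\phi(z)$,
\[
J_k\ge1+\E_kG_*^U-o(1)\ge1+\E_kf^U+\tfrac7{25}\xi_k-o(1).
\]
Build $U$ one element at a time, starting from any $j\ne k$. One use of \eqref{eq:base} and $K-2$ uses of \eqref{eq:rec} give
\begin{equation}\label{eq:Jk}
J_k\ge D_0+r^{K-1}\big(\kappa_k-\xi_k+e^{-\epsilon}\xi_j\big)+\tfrac7{25}\xi_k-o(1).
\end{equation}
Take $j=k+1$ cyclically, and let $\bar J$ and $\bar\kappa$ be the averages of $J_k$ and $\kappa_k$ over $k$. Since $1-e^{-\epsilon}<\frac7{25}$, the terms in $\xi$ have a non-negative sum. Therefore
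\begin{equation}\label{eq:Jbar}
\bar J\ge D_0+r^{K-1}\bar\kappa-o(1).
\end{equation}

Finally, \eqref{eq:db} and \eqref{eq:step} give $\delta\ge J_k-\E_kG_*^{\{k\}}\ge J_k-1-\kappa_k$. Together with \eqref{eq:Jbar} and $\bar\kappa\geq0$, this shows that
\[
\frac{H(S)}L\ge\bar\kappa\ge\frac{(D_0-1-\delta)^+}{1-r^{K-1}}-o(1).
\]
Substituting into \eqref{eq:Jbar} and using $D\ge\bar J$ proves Theorem~\ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:rigid}}

With zero error, the $o(1)$ terms vanish. Let $c(q)=\sum_nH(A_n(q_n))/L$. By \eqref{eq:Jk}, every zero-error scheme with $e^{2\epsilon}\le\frac65$ has $\E_kc\ge D_0$ for each $k$. In the given scheme, equality holds. Multiply the probability of each path under request $k$ by $1-t(c(q)-D_0)$. For small $t>0$, this is a valid scheme with $e^{2\epsilon}\le\frac65$. Its mean cost for request $k$ is $D_0-t\operatorname{Var}_k(c)$, so the variance must be zero.

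\section{Proof of Theorem \ref{thm:upper}: Upper Bounds on $\epsilon^*$}\label{sec:upper}

For $K=2$, we modify the scheme of \cite{sjT}. One message is {\em marked}, and a set $\cV$ of {\em heavy} DBs is asked for extra symbols of it. The next lemma reduces the design to the choice of two measures for $\cV$. The measure $\mu_1$ is used when the marked message is desired, and $\mu_0$ when it is not.

\begin{lemma}\label{lem:scheme}
Let $K=2$ and $\gamma\ge1$. Let $\mu_0,\mu_1$ be finite measures on subsets $\cV\subseteq[1:N]$, with $\mu_1(\emptyset)=0$. Suppose that, for every $\cT$, the two induced measures of $\cV\cap\cT$ are within a factor $\gamma$ of each other at every point. Suppose also that
\begin{equation}\label{eq:gain}
T\,\mu_0(\cV=\emptyset)>(N-T)\,\mu_0(\cV\ne\emptyset).
\end{equation}
Then $D^*(\epsilon)<D_0$ whenever $e^\epsilon>\gamma$.
\end{lemma}

All our measures are invariant under permutations of the DBs, so it suffices to compare the measures of $|\cV\cap\cT|$. A weight given to the sets of one size is spread uniformly over them.

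\subsection{Example for $N=3$, $T=2$, $K=2$}

Let $\mu_0$ give weight $\gamma^2/3$ to $\emptyset$ and weight $1$ to the pairs. Let $\mu_1$ give weight $\gamma$ to the singletons and weight $1/3$ to $\{1,2,3\}$. A coalition sees the following weights.
\[
\begin{array}{c|ccc}
|\cV\cap\cT|&0&1&2\\\hline
\mu_0&\gamma^2/3&2/3&1/3\\
\mu_1&\gamma/3&2\gamma/3&1/3
\end{array}
\]
The rows are within a factor $\gamma$, and \eqref{eq:gain} reads $\gamma^2>\frac32$. So the optimal cost is below $\frac53$ as soon as $e^{2\epsilon}>\frac32$.

\subsection{General construction for $K=2$: proof of Lemma \ref{lem:scheme}}

Choose $\lambda\in(0,1)$ with $\gamma\lambda^{-N}\le e^\epsilon$. Let $R$ be a large integer and $M=N(R+N)$. Each message consists of $NM$ symbols of a sufficiently large finite field.

{\bf Random choices:} For request $k$, the user draws a marked index $i\in\{1,2\}$ and a set $\cV$. The pair $(i,\cV)$ has probability proportional to $\mu_1(\cV)$ if $i=k$, and to $\mu_0(\cV)$ if $i\ne k$. The normalizing constant does not depend on $k$. Put
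\[
s=\begin{cases}0,&i=k,\\-T,&i\ne k,\ \cV=\emptyset,\\N-T,&i\ne k,\ \cV\ne\emptyset.\end{cases}
\]
By \eqref{eq:gain}, $\E s<0$. The total download will depend on $s$, which we hide with the usual geometric noise of differential privacy. The user draws independent integers $\nu_1,\dots,\nu_{N-1}$ with probabilities proportional to $\lambda^{|\nu_n|}$, and sets $\nu_N=s-\sum_{n<N}\nu_n$.

{\bf Queries:} A {\em form} is a linear combination of the symbols of one message. Let $v_n=1$ if $n\in\cV$, and $v_n=0$ otherwise. If $|\nu_n|>R$, then DB$_n$ is asked for both messages. Otherwise it is asked, in this order, for
\begin{itemize}
\item $rM+\nu_n$ forms of the marked message;
\item $rM+\nu_n+1-Nv_n$ forms of the unmarked message;
\item $(1-r)M-1-\nu_n+Nv_n$ sums of a marked form and an unmarked form.
\end{itemize}
These are non-negative integers with total $(1+r)M+\nu_n$, and a heavy DB has at least $N$ sums. The first $N$ sums at all heavy DBs use the same list of $N$ marked forms, which we call {\em shared}. Every other form occurs only once. Thus DB$_n$ sees $M$ unmarked forms and $M-1+Nv_n$ marked forms.

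If some $|\nu_n|>R$, each message has at most $NM$ distinct forms, and we choose them linearly independent. Otherwise the desired message has exactly $NM$ distinct forms, and we choose them to be a basis. The undesired forms are then chosen in a subspace of dimension $c=TM+s\le NM$, so that any $c$ distinct ones are independent. In each of the three cases defining $s$, any $T$ DBs see at most $c$ distinct undesired forms.

Finally, as in \cite{sjT}, the forms of each message are composed with a secret uniformly random invertible matrix, drawn independently for the two messages.

{\bf Analysis of correctness:} If some $|\nu_n|>R$, the user receives both messages. Otherwise, it suffices to learn $c$ independent vectors of the undesired subspace. The user can then cancel every undesired form and obtain all $NM$ desired ones.

If $i\ne k$, the user downloads $\sum_n(rM+\nu_n)=c$ undesired forms on their own, and these are independent. If $i=k$, the user downloads $TM-N(|\cV|-1)$ undesired forms on their own. Subtracting the first $N$ sums of one heavy DB from those of the other heavy DBs cancels the shared forms. This gives $N(|\cV|-1)$ differences of undesired forms. Each of these $c$ vectors involves a form that occurs in none of the others. Their determinant is therefore a nonzero polynomial in the coefficients of the undesired forms. Over a large field, we can make it nonzero together with the determinants required above.

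{\bf Proof of $\epsilon-$user privacy:} In all cases, the distinct forms of each message seen by $\cT$ are linearly independent. After the secret change of basis, they are a uniformly random independent tuple. Hence $Q_\cT^{(k)}$ is generated from $(i,\cV\cap\cT,\nu_\cT)$ by a channel that does not depend on $k$.

The laws of $(i,\cV\cap\cT)$ under the two requests are within a factor $\gamma$. The laws of $\nu_\cT$ for two values $s,s'$ are equal if $N\notin\cT$. If $N\in\cT$, choose $n\notin\cT$. Shifting $\nu_n$ by $s'-s$ preserves $\nu_\cT$ and changes probabilities by a factor of at most $\lambda^{-|s'-s|}\le\lambda^{-N}$. So every likelihood ratio is at most $\gamma\lambda^{-N}\le e^\epsilon$.

{\bf Analysis of download cost:} The probability that some $|\nu_n|>R$ is at most $2N\lambda^{R/N}$. The expected number of downloaded symbols is therefore at most
\[
(1+r)NM+\E s+4N^3M\lambda^{R/N}.
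\]
The last term vanishes as $R\to\infty$, while $\E s$ is a negative constant. For large $R$, the cost is below $1+r=D_0$. This proves Lemma~\ref{lem:scheme}.

\subsection{Proof of part (a)}

For a uniformly random set $\cV$ of size $m$, let $P_t=\Pr\{|\cV\cap\cT|=t\}$. A set that contains each DB independently with probability $1/T$ meets $\cT$ exactly once with probability $(1-1/T)^{T-1}>1/e$. So we can choose $m\ge1$ with $P_1>1/e$.

Let $\gamma^2=1+e$ and $a=(\gamma-\gamma^{-1})P_1/r$. Let $\mu_0$ give weight $\gamma a(1-r)$ to $\emptyset$ and weight $1$ to the $m$-sets. Let $\mu_1$ be the sum of weight $a$ on the singletons and weight $1/\gamma$ on the $m$-sets. The $\mu_0$-weight of $|\cV\cap\cT|=t$ is $1/\gamma$ times its $\mu_1$-weight for $t=1$, and $\gamma$ times it for every other $t$. Condition \eqref{eq:gain} reduces to $(\gamma^2-1)P_1>1$, which holds. Lemma~\ref{lem:scheme} now gives part (a).

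\subsection{Construction for any $K$: proof of part (b)}

We bias the queries of the standard MDS-based scheme, as in \cite{fh} with replicated storage. Let $\mathbf H$ be an $(N-T)\times N$ parity-check matrix of an MDS code. Each message is a column of $N-T$ symbols. For each $j$, the user picks an $N\times(N-T)$ matrix $X_j$ and sends its $n$th row to DB$_n$. That DB returns the $n$th entry of $\sum_jX_jW_j$, or nothing if all its rows are zero.

Let $\mathcal X_0=\{X:\mathbf HX=0\}$ and $\mathcal X_1=\{X:\mathbf HX=I\}$. If $X_k\in\mathcal X_1$ and all other $X_j\in\mathcal X_0$, then multiplying the answers by $\mathbf H$ gives $W_k$. Any values of $T$ rows extend uniquely to a member of either class. Define a Markov chain by $X^{(0)}=0$, with $X^{(t+1)}$ the member of the other class that agrees with $X^{(t)}$ on a uniformly random set of $T$ rows.

Put $\theta=(1-r)/2$. Independently for each $j$, run a copy of the chain and draw $t_j\ge0$ with probability $(1-\theta)\theta^{t_j}$. Take $X_k=X^{(2t_k+1)}$, and $X_j=X^{(2t_j)}$ for $j\ne k$.

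Let $B=\binom NT$, and let $p_t$ be the law of the rows of $X^{(t)}$ in a fixed $\cT$. Then $p_{t+1}\ge p_t/B$. So the laws $u$ and $w$ of these rows for an undesired and a desired message satisfy $w\ge u/B$ and $u\ge\theta w/B$. Changing the request affects two messages, and \eqref{eq:dp} holds with $e^\epsilon=B^2/\theta$.

With probability $(1-\theta)^K$, all $t_j$ are zero and $T$ DBs are silent. Since $(1-\theta)^K=(\frac{1+r}2)^K>r^{K/2}\ge r^{K-1}$,
\[
D\le\frac{1-r(1-\theta)^K}{1-r}<\frac{1-r^K}{1-r}=D_0 .
\]
This proves part (b).

\section{Proof of Theorem \ref{thm:exact}: Exact Threshold for $K=T=2$}\label{sec:exact}

\subsection{Gain above the threshold}

Let $l=\lfloor N/2\rfloor$, and define $P_0,P_1,P_2$ as above with $m=N-l$. Direct substitution shows that \eqref{eq:sigma} can be written as
\begin{equation}\label{eq:sigma2}
\sigma_N=\frac{N(N-1)+\frac{2l(l-1)}{N-2}}{2l(N-l)}=\frac{1+\frac r{1-r}P_0}{P_1}.
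\end{equation}
Suppose $e^{2\epsilon}>\sigma_N$, and pick $\gamma>1$ with $\sigma_N<\gamma^2<e^{2\epsilon}$. Let $\mu_0$ give weight $1$ to the $m$-sets and weight $\gamma^2P_1\frac{1-r}r-P_0$ to $\emptyset$. By \eqref{eq:sigma2}, the latter exceeds $\frac{1-r}r$, so \eqref{eq:gain} holds. Let $\mu_1$ give weight $\gamma P_1/r$ to the singletons and weight $P_2$ to $[1:N]$. The weights of $|\cV\cap\cT|=0,1,2$ under $\mu_0$ and $\mu_1$ are
\[
\big(\gamma^2P_1\tfrac{1-r}r,\ P_1,\ P_2\big)\quad\text{and}\quad\big(\gamma P_1\tfrac{1-r}r,\ \gamma P_1,\ P_2\big).
\]
Lemma~\ref{lem:scheme} gives $D^*(\epsilon)<D_0$.

\subsection{No gain up to the threshold}

We need a sharp counterpart of Lemma~\ref{lem:key}. It is proved in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
Let $T=2$ and $N\ge3$. There is an estimator such that every polymatroid $G$ on $[1:N]$ satisfies
\[
\av{f_G(\cT)}\le G_*\qquad\text{and}\qquad\av{\phi_{\sigma_N}\big(f_G(\cT)-rG_*\big)}\ge0 .
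\]
\end{lemma}

Let $e^{2\epsilon}\le\sigma_N$ and $G=G^{\{2\}}$. By \eqref{eq:step}, $G_*\ge1-\zeta_2$. The second inequality of Lemma~\ref{lem:pair} then gives $\E_2\phi_{\sigma_N}(f_G-r)\ge-o(1)$. By Lemma~\ref{lem:transfer}, $\E_1f_G\ge r-o(1)$. Using \eqref{eq:step} and the first inequality,
\[
D\ge1+\E_1G_*-o(1)\ge1+\E_1f_G-o(1)\ge1+r-o(1).
\]
This proves Theorem~\ref{thm:exact}.

\section{Proof of Theorem \ref{thm:large}: Bounds on $D^*(\epsilon)$ for Large $\epsilon$}\label{sec:large}

\subsection{Upper bound}

The scheme is a variant of the direct requests mechanism of \cite{toledo}. A path is a partial matching between messages and DBs, and each matched DB returns its whole message. For request $k$, the user draws a matching that covers $W_k$, with probability proportional to $p^{\text{size}}$. Here
\[
1/p=(e^\epsilon-1)(N-T)-(K-1)\ge(K-1)(N-1)(x-2)>0 .
\]
The normalizing constant does not depend on $k$.

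Let $Z(a,b)$ be the total weight of all partial matchings between $a$ messages and $b$ DBs. Consider a view of $\cT$ from which $a$ messages are absent, and put $b=N-T$. Up to a common factor, its probability is $Z(a,b)$ if $W_k$ is present and $pbZ(a-1,b-1)$ if it is absent. For $a=0$ only the first case occurs. For $a\ge1$, removing one message or one DB gives
\[
Z(a,b)=Z(a-1,b)+pbZ(a-1,b-1),\qquad Z(a-1,b)\le\big(1+p(K-1)\big)Z(a-1,b-1).
\]
So the ratio of the two probabilities lies between $1$ and $1+\frac{1+p(K-1)}{pb}=e^\epsilon$.

Given the DB matched to $W_k$, there are $(K-1)(N-1)$ other possible pairs. Each is used with probability at most $p$, since deleting it leaves a valid matching. Hence $D\le1+p(K-1)(N-1)\le1+\frac1{x-2}$.

\subsection{Lower bound}

Fix $0<\eta<1/N$, and write $\bar\jmath=[1:K]\setminus j$. Consider the local statistic
\[
Y_j=\frac1LI\big(A_\cT(q_\cT);W_j\big)\cdot\mathbf 1\{G^{\bar\jmath}(\cT)\le\eta\}\in[0,1].
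\]

{\bf Under request $j$:} Put $g=G_*^{\bar\jmath}$. If $g\le\eta$, the indicator equals one for every $\cT$. Han's inequality and \eqref{eq:step} then give
\[
\av{Y_j}=\av{G^{[1:K]}(\cT)-G^{\bar\jmath}(\cT)}\ge r(1+g-\zeta_j)-g\ge r(1-g/\eta)-\zeta_j .
\]
If $g>\eta$, the last bound is trivial. Since $\E_jg\le D-1+o(1)$,
\begin{equation}\label{eq:Y1}
\E_jY_j\ge r\Big(1-\frac{D-1}\eta\Big)-o(1).
\end{equation}

{\bf Under request $k\neq j$:} Define
\[
u_n=G^{[1:K]}(\{n\})-\big[G^{\{k\}}([1:n])-G^{\{k\}}([1:n-1])\big]\ge0 .
\]
By \eqref{eq:step}, $\E_k\sum_nu_n\le D-1+o(1)$. Independence of the messages and submodularity give
\[
\sum_{j\ne k}Y_j\le\frac1LI\big(A_\cT(q_\cT);W_{[1:K]\setminus k}\big)=G^{[1:K]}(\cT)-G^{\{k\}}(\cT)\le\sum_{n\in\cT}u_n .
\]
With probability $1-o(1)$, the path has $\zeta_k<1-N\eta$. Then $G_*^{\{k\}}>N\eta$, so some DB $n_0$ has $G^{\{k\}}(\{n_0\})>\eta$. Since $G^{\bar\jmath}\ge G^{\{k\}}$ for $j\ne k$, all these $Y_j$ vanish when $n_0\in\cT$. A random $\cT$ contains a given $n\ne n_0$ and avoids $n_0$ with probability $r\frac{N-T}{N-1}$. Therefore
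\begin{equation}\label{eq:Y2}
\sum_{j\ne k}\E_kY_j\le r\,\frac{N-T}{N-1}\,(D-1)+o(1).
\end{equation}
By \eqref{eq:dp}, $\E_jY_j\le e^\epsilon\E_kY_j$. Combining this with \eqref{eq:Y1} and \eqref{eq:Y2} gives $(D-1)(x+1/\eta)\ge1-o(1)$. Letting $L\to\infty$ and then $\eta\to1/N$ proves Theorem~\ref{thm:large}.

\section{Conclusions}

When any $T$ of $N$ replicated DBs may collude, with $2\le T<N$, a user privacy budget $\epsilon\le\frac12\ln\frac65$ saves neither download nor common randomness. This holds for every number of messages and every DB leakage budget. Without DB privacy, we bounded the threshold at which savings begin, found it exactly for $K=T=2$, and found the first-order download overhead for large $\epsilon$.

We have not determined $D^*(\epsilon)$ exactly above the threshold, nor the exact threshold outside the case $K=T=2$. It also remains open whether $\epsilon^*$ is bounded by an absolute constant for $K\ge3$.

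\begin{appendices}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Let $h(t)$ be the average of $G$ over the sets of size $t$. By submodularity, $h$ is concave, and $h(0)=0$. Put
\[
\Delta_1=h(T)-rG_*\ge0,\qquad\Delta_2=G_*-h(T)\ge0 .
\]

{\bf The estimator.} Draw $\cT,\cT'$ independently and uniformly, and let $\ell=|\cT\setminus\cT'|$. Since $T\ge2$, we have $\ell\le T\le3\lfloor T/2\rfloor$. Fix a way to write each possible $\ell$ as a sum of at most three positive integers, each at most $T/2$. Let $w_b$ be the expected number of parts equal to $b$. Then $w_b=0$ unless $1\le b\le\min(T/2,N-T)$, and
\begin{equation}\label{eq:w}
\sum_bw_b\le3,\qquad\sum_bb\,w_b=\E\ell=T(1-r).
\end{equation}
For such $b$, partition $\cT$ uniformly at random into sets $C,B_1,B_2$ with $|B_1|=|B_2|=b$. Writing unions by juxtaposition, define
\begin{align*}
v_b(\cT)&=\E\,\big|G(CB_1)-G(CB_2)\big|,\\
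d_b(\cT)&=\E\,\big[G(CB_1)+G(CB_2)-G(CB_1B_2)-G(C)\big]\ge0 .
\end{align*}
The first quantity measures unevenness within $\cT$, and the second measures dependence. Let $v=\sum_bw_bv_b$ and $d=\sum_bw_bd_b$, and set
\[
f_G(\cT)=G(\cT)+\tfrac1{10}\,v(\cT)-\tfrac6{25}\,d(\cT).
\]

{\bf Unevenness within and between coalitions.} Let $\Lambda_b$ be the mean of $|G(\cT)-G(\cT')|$ over pairs with $|\cT\setminus\cT'|=b$. Since $|G(\cT)-G(\cT')|\le(G_*-G(\cT))+(G_*-G(\cT'))$, we have $\Lambda_b\le2\Delta_2$.

Choose disjoint sets $C,B_1,B_2,B_3$ uniformly, with sizes $T-2b,b,b,b$. This is possible because $T+b\le N$. Let $I_{ij}=G(CB_i)+G(CB_j)-G(CB_iB_j)-G(C)\ge0$. Then
\[
G(CB_1B_3)-G(CB_2B_3)=G(CB_1)-G(CB_2)-I_{13}+I_{23}.
\]
Taking absolute values and expectations gives
\begin{equation}\label{eq:Lam}
\big|\Lambda_b-\av{v_b}\big|\le2\av{d_b}.
\end{equation}
By \eqref{eq:w}, it follows that
\begin{equation}\label{eq:A1}
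\av v\le6\Delta_2+2\av d .
\end{equation}

Next, take $\cT,\cT'$ independent. Move from one to the other by exchanging uniformly chosen blocks whose sizes are the parts of $\ell$. Given $\ell$, symmetry shows that each step is a uniform pair of sets at the corresponding distance. Jensen's inequality, the triangle inequality and \eqref{eq:Lam} give
\begin{equation}\label{eq:A2}
\av{|G(\cT)-h(T)|}\le\E|G(\cT)-G(\cT')|\le\sum_bw_b\Lambda_b\le\av v+2\av d .
\end{equation}

{\bf Dependence forces slack in Han's inequality.} Let $s_1$ and $s_2$ be the average slopes of $h$ on $[T-2b,T-b]$ and $[T-b,T]$. Then $\av{d_b}=b(s_1-s_2)$. Concavity gives $h(N)\le h(T)+(N-T)s_2$ and $h(T)\ge(T-b)s_1+bs_2$. Hence
\[
\Delta_1\ge(1-r)\big(h(T)-Ts_2\big)\ge(1-r)(T-b)(s_1-s_2)\ge\frac{(1-r)T}{2b}\av{d_b}.
\]
By \eqref{eq:w},
\begin{equation}\label{eq:A3}
\av d\le2\Delta_1 .
\end{equation}

{\bf The two inequalities.} A variable $Z$ with mean zero satisfies $\av{\phi(Z)}=-\frac15\av{Z^-}=-\frac1{10}\av{|Z|}$. Write
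\[
f_G-rG_*=\big(G(\cT)-h(T)\big)+\Delta_1+\tfrac1{10}v-\tfrac6{25}d .
\]
Superadditivity, \eqref{eq:A2} and \eqref{eq:A3} give
\[
\av{\phi(f_G-rG_*)}\ge-\tfrac1{10}\big(\av v+2\av d\big)+\Delta_1+\tfrac1{10}\av v-\tfrac{36}{125}\av d=\Delta_1-\tfrac{61}{125}\av d\ge0 .
\]
This is \eqref{eq:low}. Similarly, $G_*-f_G=(G_*-G(\cT))+\frac6{25}d-\frac1{10}v$, where the first two terms are non-negative. By \eqref{eq:A1},
\[
\av{\phi(G_*-f_G)}\ge\Delta_2+\tfrac6{25}\av d-\tfrac3{25}\av v\ge\tfrac7{25}\Delta_2 .
\]
This is \eqref{eq:high}.

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

Write $\sigma=\sigma_N\in(1,2)$ and $\phi=\phi_\sigma$. Put $\omega=\frac{N-2}N$ and $\beta=\omega(\sigma-1)$, so that $0<\beta<\omega<1$. Let $y_i=G(\{i\})$ and $d_{ij}=y_i+y_j-G(\{i,j\})\ge0$. The estimator on $\cT=\{i,j\}$ is
\[
f_{ij}=y_i+y_j+\beta|y_i-y_j|-(1+\omega)d_{ij}.
\]

\subsection{The first inequality}

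Put $z_i=y_i-G_*/2$. Monotonicity gives $d_{ij}\ge(z_i+z_j)^+$. It therefore suffices to prove, for every real vector $z$, that
\begin{equation}\label{eq:B1}
\sum_{i<j}\Big[(z_i+z_j)^-+\omega(z_i+z_j)^+-\beta|z_i-z_j|\Big]\ge0 .
\end{equation}
This is a weighted finite form of the classical inequality $\E|Z-Z'|\le\E|Z+Z'|$ for independent copies $Z,Z'$.

Write $z_i=\int_0^\infty z_i(t)\,dt$, where $z_i(t)=\operatorname{sgn}(z_i)\mathbf 1\{|z_i|>t\}$. Neither $z_i(t)+z_j(t)$ nor $z_i(t)-z_j(t)$ changes sign with $t$. So the left side of \eqref{eq:B1} is the integral of its values at $z(t)$, and we may assume $z\in\{-1,0,1\}^N$. With $m$ entries equal to $1$ and $l$ entries equal to $-1$, it equals
\[
\Gamma(m,l)=l(N-1-m)+\omega m(N-1-l)-\beta\big[m(N-m)+l(N-l)\big].
\]
The function $t\mapsto\Gamma(m+t,l+t)$ is concave, since its leading coefficient is $2\beta-1-\omega<0$. It therefore suffices to check three boundary cases.
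\begin{itemize}
\item If $m=0$ or $l=0$, then $\Gamma\ge0$ because $\beta<\omega<1$.
\item If $m+l=N$, then $\Gamma/\omega=N(N-1)+\frac{2l(l-1)}{N-2}-2\sigma l(N-l)$. This convex quadratic in $l$ has its vertex at
\[
\frac N2-\frac{N-1}{2(1+\sigma(N-2))}\in\Big(\frac{N-1}2,\frac N2\Big).
\]
Its minimum over the integers is thus at $l=\lfloor N/2\rfloor$, where it is zero by \eqref{eq:sigma2}.
\item If $m+l=N-1$, replace the single zero entry by a uniform random sign. This preserves the mean of every term in \eqref{eq:B1}, so the previous case applies.
\end{itemize}

\subsection{The second inequality}

Let $\tau$ be the largest weight of a spanning tree on $[1:N]$ with edge weights $d_{ij}$. Adding the vertices in an order in which each follows its parent, submodularity gives the usual tree bound $G_*\le\sum_iy_i-\tau$. With $y_i'=y_i-\frac1N\sum_ny_n$, we obtain
\[
f_{ij}-rG_*\ge F_{ij}+F'_{ij},\qquad
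F_{ij}=y_i'+y_j'+\beta|y_i'-y_j'|,\qquad
F'_{ij}=\tfrac2N\big(\tau-(N-1)d_{ij}\big).
\]
By superadditivity, it suffices to show that $\sum_{i<j}\phi(F_{ij})\ge0$ and $\sum_{i<j}\phi(F'_{ij})\ge0$.

For the first sum, order the DBs so that $y'$ is non-increasing. Each $F_{ij}$ is linear on the cone of non-increasing vectors with sum zero. This cone is generated by the vectors with $m$ entries equal to $l$ followed by $l$ entries equal to $-m$, where $m+l=N$ and $m,l\ge1$. By superadditivity, we need only check these vectors. For them,
\[
\sum_{i<j}\phi(F_{ij})=ml\big[(m-1)-\sigma(l-1)+\phi(l-m+\beta N)\big].
\]
Since $\beta N=(\sigma-1)(N-2)$ and $\phi(z)=\min(z,\sigma z)$, the bracket equals
\[
(\sigma-1)\min\big\{m-1,\ \sigma(N-2)-(m-1)\big\}\ge0 .
\]

For the second sum, consider the graph whose edges are the pairs with $d_{ij}>t$. Let $\rho(t)$ be $N$ minus its number of components. Kruskal's algorithm shows that $\tau=\int_0^\infty\rho(t)\,dt$, so
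\[
F'_{ij}=\frac2N\int_0^\infty\big(\rho(t)-(N-1)\mathbf 1\{d_{ij}>t\}\big)\,dt .
\]
It is again enough to treat each $t$ separately. Write $\rho=\rho(t)$. A graph with $N-\rho$ components has at most $\binom{\rho+1}2$ edges. Hence the sum over all pairs of $\phi$ applied to the integrand is at least
\[
\Big[\binom N2-\binom{\rho+1}2\Big]\rho-\sigma\binom{\rho+1}2(N-1-\rho)
=\frac{\rho(N-1-\rho)}2\big[N+\rho-\sigma(\rho+1)\big].
\]
This is zero if $\rho=N-1$. If $\rho\le N-2$, it is non-negative because $N+\rho\ge2(\rho+1)$ and $\sigma<2$. This completes the proof.

\end{appendices}
\end{document}
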